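# WIENER'S LEMMA AND LOCAL STABILITY FOR CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study systems of equations and conic inequalities on a graph of bounded degree. The constraints are closed convex processes of uniformly bounded norm, each involving only nearby unknowns. We determine when Robinson's regularity condition, surjectivity, forces the inverse to be local as well. Every system that is regular in the supremum norm has a local solution operator if and only if the graph has Yu's property A. The same property decides whether the norm of the inverse can be approximated from sections of bounded size. Regularity in $\ell^p$ is independent of $p$ for every system if and only if the graph has uniformly subexponential growth. On such graphs, for Lipschitzian constraints, bounded data and smooth separable strongly convex costs, the worst displacement of the optimal solution at a vertex is comparable to the square root of a capacity. For perturbations of size $\epsilon$ on $\mathbf Z^\nu$, the worst displacement over systems of all sizes has order $\epsilon^{1/4}$ if $\nu=1$ and $|\log\epsilon|^{-1/2}$ if $\nu=2$, and does not tend to zero if $\nu\ge3$. We also give a Fourier criterion for regularity of conic convolution systems with summable matrix kernels.

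**1. Introduction.** A *convex process* [15] is a set-valued mapping whose graph is a convex cone containing the origin. It is *closed* if its graph is closed, and its norm is
$$\|T\|:=\sup\{\inf\{\|y\|\mid y\in Tx\}\mid \|x\|\le1,\ x\in\operatorname{dom}T\}.$$
Robinson [14] proved that a closed convex process from one Banach space onto another has an inverse of finite norm. From this he obtained perturbation bounds for systems of equations and inequalities. He ended by asking for methods of evaluating that norm, in infinite as well as finite dimensions.

Many large systems are spread over time, space or a network, and each constraint involves only neighboring unknowns. For these one wants bounds that describe each unknown separately and do not deteriorate as the system grows. For linear operators such bounds come from Wiener's lemma [21] and its descendants ([1], [6], [20]), according to which the inverse of a local operator is nearly local. Three questions thus arise for a surjective convex process. Can each unknown be computed from nearby data? Does surjectivity depend on the norm? How far does a perturbation propagate in an *optimal* solution?

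We answer each question by an exact condition on the underlying graph. The conditions are, respectively, property A (§§2–3), subexponential growth (§4), and, among graphs of subexponential growth, a capacity estimate that gives decay precisely when the graph is recurrent (§6). Convolution systems are treated in §5. The first and third answers differ from the classical ones. An invertible band operator has a local inverse on every graph of bounded degree. Likewise, optimal solutions have exponentially decaying sensitivity when the active constraints are uniformly linearly independent and uniform second-order conditions hold [17]. Under Robinson's condition alone, we find that the influence of data at distance $R$ can be as large as $R^{-1/2}$ on a line, and need not decay at all in three dimensions.

We now fix the notation. Throughout, $\Gamma$ is a connected graph with vertex set $V$, degrees at most $D$, and path metric $d$. Closed balls are written $B(i,r)$, and $N(r):=\sup_i|B(i,r)|$. Each vertex $j$ carries real Banach spaces $X_j$, $Y_j$ and a closed convex cone $C_j\subset X_j$ containing $0$. We put $C:=\prod_jC_j$. The spaces may be $\{0\}$, so finite systems of every size are included.

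A *local process* $T$ of *width* $r\ge1$ and *bound* $M$ is a family of closed convex processes $T_i$ from $\prod_{j\in B(i,r)}X_j$ into $Y_i$, with
$$\operatorname{dom}T_i=\prod_{j\in B(i,r)}C_j,\qquad \|T_i\|<M.$$
The product carries the norm $[x]_i:=\max_{j\in B(i,r)}\|x_j\|$. For $x\in C$ we write $T_ix$ for the value of $T_i$ at the restriction of $x$. The relation $y\in Tx$ means that $x\in C$ and $y_i\in T_ix$ for all $i$. The basic example is
$$T_ix=\sum_{j\in B(i,r)}A_{ij}x_j+K_i,$$
with uniformly bounded linear operators $A_{ij}$ and closed convex cones $K_i$.

For $1\le p\le\infty$, let $\|x\|_p$ be the $\ell^p$ norm of $(\|x_j\|)_{j\in V}$. We call $T$ *$p$-regular* if $y\in Tx$ has a solution $x\in\ell^p$ for every $y\in\ell^p$. By [14, Corollary to Theorem 2], this is equivalent to finiteness of
$$\tau_p(T):=\sup_{\|y\|_p\le1}\ \inf\{\|x\|_p\mid y\in Tx\}.\tag{1}$$

We fix selections $t_i(z)\in T_iz$ on $\operatorname{dom}T_i$ with $\|t_i(z)\|\le M[z]_i$. The following observation will take the place of linearity. Suppose that on $B(i,r)$ we have a finite decomposition $x=\sum_am_ax^a+z$, with $m_a\ge0$ and $x^a,z\in\operatorname{dom}T_i$. If $v\in T_ix^a$ whenever $m_a>0$, then
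$$\Big(\sum_am_a\Big)v+t_i(z)\in T_ix.\tag{2}$$

**2. Local solution and evaluation of the norm.** In this section we assemble solutions of small subsystems into an exact solution of the whole system.

A *solver* for $T$ is a mapping $S:\ell^\infty\to\ell^\infty$ such that $y\in T(Sy)$ and $\|Sy\|_\infty\le c\|y\|_\infty$ for some constant $c$ and all $y$. It need not be linear or continuous. It is *local* if for each $\epsilon>0$ there is an $R$ such that, for all $j$,
$$\|(Sy)_j-(Sy')_j\|\le\epsilon$$
whenever $\|y\|_\infty,\|y'\|_\infty\le1$ and $y=y'$ on $B(j,R)$.

The *section* of $T$ over $B(a,L)$ is the system obtained by keeping only the constraints indexed by that ball. Put
$$\sigma_L(T):=\sup_{a\in V}\ \sup_{\|y\|_\infty\le1}\ \inf\{\|x\|_\infty\mid x\in C,\ y_i\in T_ix\text{ for }i\in B(a,L)\}.$$
Clearly $\sigma_L(T)\le\tau_\infty(T)$.

The graph has *property A* if for each $\epsilon>0$ there are an $L$ and probability vectors $\mu_j$ supported in $B(j,L)$, with $\|\mu_i-\mu_j\|_1\le\epsilon$ for adjacent $i,j$. Lattices, trees and Cayley graphs of amenable groups have this property, while graphs containing a sequence of expanders do not [12]. Call $L$ *$(r,\eta)$-admissible* if there are probability vectors $\mu_j$ supported in $B(j,L)$ such that, for every $i$,
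$$\sum_am_i(a)\ge1-\eta,\qquad\text{where } m_i(a):=\min_{j\in B(i,r)}\mu_j(a).\tag{3}$$
Since $1-\sum_am_i(a)\le\sum_{j\in B(i,r)}\|\mu_i-\mu_j\|_1$, property A provides an admissible $L$ for every $r$ and every $\eta>0$.

**Theorem 1.** *Let $T$ be a local process of width $r$ and bound $M$, and let $L$ be $(r,\eta)$-admissible. Suppose $\sigma>\sigma_L(T)$ and $\theta:=\eta(1+M\sigma)<1$. Then $T$ has a solver with $\|Sy\|_\infty\le\sigma\|y\|_\infty/(1-\theta)$, such that*
$$\|(Sy)_j-(Sy')_j\|\le\frac{\sigma\theta^n}{1-\theta}\,(\|y\|_\infty+\|y'\|_\infty)\tag{4}$$
*whenever $y=y'$ on $B(j,n(2L+r))$. In particular, whenever the denominator is positive,*
$$\sigma_L(T)\le\tau_\infty(T)\le\frac{\sigma_L(T)}{1-\eta(1+M\sigma_L(T))}.\tag{5}$$

**Proof.** For each $a$ choose a solution $x^a\in C$ of the section over $B(a,L)$. We may choose it to depend only on the restriction of $y$ to that ball, and to satisfy $\|x^a\|_\infty\le\sigma\|y\|_\infty$. Define
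$$(Py)_j:=\sum_a\mu_j(a)x_j^a.$$
Then $Py\in C$ and $\|Py\|_\infty\le\sigma\|y\|_\infty$.

Fix $i$, and put $\bar m:=\sum_am_i(a)$. On $B(i,r)$ we have $Py=\sum_am_i(a)x^a+z$, where
$$z_j=\sum_a(\mu_j(a)-m_i(a))x_j^a\in C_j,\qquad [z]_i\le\eta\sigma\|y\|_\infty.$$
If $m_i(a)>0$, then $i\in B(a,L)$, so $y_i\in T_ix^a$. Set $(Qy)_i:=(1-\bar m)y_i-t_i(z)$. By (2),
$$y-Qy\in T(Py),\qquad\|Qy\|_\infty\le\theta\|y\|_\infty.$$
Adding these inclusions for $y,Qy,\dots,Q^{n-1}y$ gives $y-Q^ny\in T(\sum_{k<n}PQ^ky)$. Since each $T_i$ is closed, $Sy:=\sum_{k\ge0}PQ^ky$ is a solver with the stated bound.

Both $(Py)_j$ and $(Qy)_j$ depend only on the values of $y$ in $B(j,2L+r)$. Hence the first $n$ terms of the series for $(Sy)_j$ and $(Sy')_j$ agree, and (4) follows. Letting $\sigma\downarrow\sigma_L(T)$ gives (5). This completes the proof.

On $\mathbf Z^\nu$ we may take $\mu_j$ uniform on the cube $j+[-n,n]^\nu$, with $L=\nu n$ and $\eta=\nu r/n$. Thus (5) encloses the norm of the inverse with relative error $O(1/L)$. For fixed accuracy and conditioning, Robinson's evaluation problem in the supremum norm reduces to problems on a bounded number of vertices. For a periodic system there are only finitely many of them. We make no claim about the cost of a single section.

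The averaging of local solutions was used for max-min linear programs in [8]. For linear operators, the localization of norms and lower norms under property A appears in [16] and [18].

**3. Necessity of property A.** In this section we show that the geometric hypothesis of §2 cannot be weakened. We use two published results.

The first is Elek's theorem [7] that uniform local amenability implies property A for graphs of bounded degree. We need it in the following form. *If $\Gamma$ lacks property A, there are $h>0$ and $r_0$ such that, for every $k$, some nonempty finite graph $G$ has these properties: its vertices lie in $V$; its edges join vertices at distance at most $r_0$; and every set $E$ of at most $k$ of its vertices has at least $h|E|$ edges of $G$ leaving it.*

The second is due to Marcus, Spielman and Srivastava [11]. *The edges of a finite graph of maximum degree $\Delta\ge2$ can be given signs so that every eigenvalue of the signed adjacency matrix is at most $2\sqrt{\Delta-1}$.*

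We begin with a lemma in the spirit of [9].

**Lemma 1.** *If $\Gamma$ lacks property A, there is an $r$ with the following property. For every $g$ and every finite $F\subset V$ there is a nonempty finite graph $H$, with vertices in $V\setminus F$, whose edges join vertices at distance at most $r$, whose girth exceeds $g$, and whose degrees lie between $250$ and $8001$.*

**Proof.** Take $G$ as above, with $k$ to be chosen. It has $n>k$ vertices and degrees at most $D_0:=N(r_0)$. Let $\Lambda$ be its Laplacian. If $f$ is supported on at most $k$ vertices, integration over the level sets of $f^2$ gives
$$h\|f\|_2^2\le\sum_{uv\in G}|f_u^2-f_v^2|\le\langle\Lambda f,f\rangle^{1/2}(2D_0)^{1/2}\|f\|_2.$$
The matrix $\Pi:=I-\Lambda/(2D_0)$ is symmetric, stochastic and positive semidefinite. By the last inequality, its compression to any set of at most $k$ vertices has norm at most $\rho:=1-h^2/(4D_0^2)$. A walk of length $s$ from $u$ stays in $B(u,r_0s)$. Hence $\Pi^s(u,v)\le\rho^s$ whenever $N(r_0s)\le k$.

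Choose $t$ with $1000\rho^t\le1/2$, put $r:=r_0t$, and take $k\ge\max\{N(rg),8001|F|\}$. Join each pair $u\ne v$ independently with probability $1000\,\Pi^t(u,v)$. Every expected degree lies between $999.5$ and $1000$. The expected number of cycles of length at most $g$ is at most
$$\sum_{s=3}^g1000^s\operatorname{tr}\Pi^{ts}\le n/4.$$
Call an edge *heavy* if one of its ends meets more than $8000$ other edges. By Markov's inequality, an edge that is present is heavy with conditional probability at most $1/4$. So for some outcome the number of edges that are not heavy exceeds the number of short cycles by at least $374n$.

Delete the heavy edges, one edge from each short cycle, and the edges meeting $F$. At least $373n$ edges remain. Successively deleting vertices of degree less than $250$ therefore leaves a nonempty graph $H$, as required.

**Theorem 2.** *The following properties of $\Gamma$ are equivalent:*

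(a) *$\Gamma$ has property A.*

(b) *Every $\infty$-regular local process on $\Gamma$ has a local solver.*

(c) *For all $r$, $M$ and $\epsilon>0$ there is an $L$ such that every local process of width $r$ and bound $M$ with $\sigma_L(T)\le1$ satisfies $\tau_\infty(T)\le1+\epsilon$.*

*If (a) fails, then (b) and (c) already fail for linear equations with spaces $X_j$, $Y_j$ of bounded dimension.*

**Proof.** Theorem 1 shows that (a) implies (b) and (c). Suppose (a) fails, and let $H$ be given by Lemma 1. Orient its edges, and store an unknown $x_e$ at the tail of each edge $e$, using maximum norms. For signs $s_e$ define
$$(A_sx)_w:=\sum_{e=(w,v)}x_e-\sum_{e=(u,w)}s_ex_e.$$
Thus $(A_s^*\lambda)_e=\lambda_u-s_e\lambda_v$ for $e=(u,v)$.

*Failure of* (c). Take all signs positive, and consider the system $A_sx+z/2=y$, with one further unknown $z_w$ at each vertex of $H$. It has width $r$ and bound $8002$. Summing the equations with $y\equiv1$ shows that $\tau_\infty\ge2$.

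Given $L$, take $g\ge N(L)$. The vertices of $H$ in a ball $B(a,L)$ then induce a forest, so each set $E$ of them has at least $248|E|$ edges leaving it. Integration over level sets gives $\|A_s^*\lambda\|_1\ge\|\lambda\|_1$ for $\lambda$ supported in the ball. By duality, $\sigma_L\le1$.

*Failure of* (b). Now take the signs supplied by [11]. Since $250-2\sqrt{8000}>70$, we have $\|A_s^*\lambda\|_2^2\ge70\|\lambda\|_2^2$. If $\lambda$ has entries in $\{0,\pm1\}$, it follows that
$$\|A_s^*\lambda\|_1\ge35\|\lambda\|_1.\tag{6}$$
For general $\lambda$, apply (6) to $\phi_q(\lambda)$, where $\phi_q(\xi):=\operatorname{sign}(\xi)1_{|\xi|>q}$, and integrate over $q>0$. Each $\phi_q$ is odd and nondecreasing, so this yields (6) for $\lambda$. By duality, $A_sx=y$ is solvable with $\|x\|_\infty\le\|y\|_\infty$.

By Lemma 1 we can place such systems on disjoint graphs $H_1,H_2,\dots$ whose girths tend to infinity, and put zero spaces elsewhere. Together they form an $\infty$-regular local process. Suppose it has a local solver $S$, with bound $c$. Fix $\epsilon\in(0,1)$ and the corresponding $R$. Choose $l$ with $2N(R)^2(1-\epsilon)^l\le\epsilon$, and put $R':=R+(l+1)r$. Let $H$ be one of our graphs, of girth exceeding $N(R')$.

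We construct random right-hand sides by a device from [4]. For $w\in H$, the vertices of $H$ in $B(w,R')$ induce a forest $F_w$. Delete each of its edges independently with probability $\epsilon$. On each remaining component choose, independently and uniformly, one of the two $\pm1$ patterns satisfying $y_u=s_ey_v$ along all its edges. Extend by zero, call the result $y^w$, and put $x^w:=Sy^w$. Since $y^w_w(A_sx^w)_w=1$,
$$|V(H)|=\sum_{e=(u,v)}\big(\mathbf E[y^u_ux^u_e]-\mathbf E[s_ey^v_vx^v_e]\big).\tag{7}$$

Fix $e=(u,v)$, and put $Z:=V(H)\cap B(u,R)$. Every path in $H$ of length at most $l$ starting in $Z$ lies in both $F_u$ and $F_v$. Couple the deletions so that they agree on common edges. Paths in a forest are unique, so with probability at least $1-2|Z|^2(1-\epsilon)^l\ge1-\epsilon$ neither forest has a surviving path longer than $l$ between points of $Z$. In that event the same pairs of points of $Z$ are connected in both forests, and by the same paths. The signs can then be coupled so that $y^u=y^v$ on $B(u,R)$.

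The edge $e$ survives with probability $1-\epsilon$. Hence, with probability at least $1-2\epsilon$,
$$y_u^u=y_u^v=s_ey_v^v\qquad\text{and}\qquad|x_e^u-x_e^v|\le\epsilon.$$
Each term of (7) is therefore at most $(1+4c)\epsilon$. There are at most $4001|V(H)|$ terms, so we have a contradiction for small $\epsilon$. This completes the proof.

**4. Independence of the norm.** In this section we compare regularity for different values of $p$. The first step adapts the exponential weights of Combes and Thomas [5] to convex processes. It requires no assumption on the growth of $\Gamma$.

**Lemma 2.** *Let $T$ have width $r$ and bound $M$, and let $\tau_p(T)<\tau$. There is an $\alpha>0$, depending only on $D,r,M,\tau$, with the following property. If the positive weights $w_i$ satisfy $w_i\le e^{\alpha d(i,j)}w_j$ for all $i,j$, and if $wy\in\ell^p$, then $y\in Tx$ for some $x$ with $\|wx\|_p\le2\tau\|wy\|_p$.*

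**Proof.** Choose $u$ with $wy\in Tu$ and $\|u\|_p\le\tau\|wy\|_p$, and put $\kappa:=e^{\alpha r}$. On $B(i,r)$ we have $u/w=u/(\kappa w_i)+z$, where $z\in\operatorname{dom}T_i$ and $w_i[z]_i\le(\kappa-\kappa^{-1})[u]_i$. By (2), $y-y'\in T(u/w)$, where
$$y'_i:=(1-\kappa^{-1})y_i-t_i(z).$$
Moreover,
$$\|wy'\|_p\le(\kappa-\kappa^{-1})(1+MN(r)\tau)\|wy\|_p.$$
Choose $\alpha$ so that the factor on the right is at most $1/2$. Repeat the construction with $y'$ in place of $y$, continue in this way, and add the resulting inclusions. The series converges at each vertex, and closedness of the $T_i$ finishes the proof.

With $p=\infty$ and $w_i=e^{-\alpha\min\{d(i,j),R\}}$, the lemma shows that a local linear *bijection* of $\ell^\infty$ has a local inverse on any $\Gamma$. The obstruction in Theorem 2 thus comes from having to choose among solutions.

We say that $\Gamma$ has *(uniformly) subexponential growth* if $\lim N(n)^{1/n}=1$. The limit exists because $N$ is submultiplicative. In this case $\sup_j\sum_ie^{-\alpha d(i,j)}<\infty$ for every $\alpha>0$. By Schur's test, the matrix $(e^{-\alpha d(i,j)})$ is then bounded on every $\ell^p$.

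**Theorem 3 (generalized Wiener lemma).** *Let $\Gamma$ have subexponential growth, and let $T$ be a local process on $\Gamma$. The following properties are equivalent:*

(a) *$T$ is $p$-regular for some $p\in[1,\infty]$.*

(b) *$T$ is $p$-regular for every $p\in[1,\infty]$.*

(c) *For some $c,\alpha>0$, $T$ has a solver of the form*
$$(Sy)_j=\sum_iG_{ji}(y_i),\qquad\|G_{ji}(v)\|\le ce^{-\alpha d(i,j)}\|v\|.\tag{8}$$

*If $\tau_p(T)<\tau$ for some $p$, we may take $c=2\tau$ and $\alpha$ as in Lemma 2. If also $\dim Y_i\le m$ for all $i$, the mappings $G_{ji}$ may instead be taken piecewise linear, with Lipschitz constants $2m\tau e^{-\alpha d(i,j)}$.*

**Proof.** (a) $\Rightarrow$ (c). Given $v\in Y_i$, apply Lemma 2 with $w_j=e^{\alpha d(i,j)}$ to the right-hand side that equals $v$ at $i$ and vanishes elsewhere. Call the solution $(G_{ji}(v))_j$. It satisfies the bound in (8). For bounded $y$ the series in (8) converges absolutely. Its finite partial sums solve the systems with the corresponding truncations of $y$, so closedness gives $y\in T(Sy)$.

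The implication (c) $\Rightarrow$ (b) follows from Schur's test, and (b) $\Rightarrow$ (a) is trivial.

For the last assertion take an Auerbach basis $(e_k)$ of $Y_i$, so that $\|e_k\|=1$ and the coordinates of $v$ satisfy $|v_k|\le\|v\|$. Replace $G_{ji}(v)$ by $\sum_k[v_k^+G_{ji}(e_k)+v_k^-G_{ji}(-e_k)]$. This completes the proof.

We obtain a pointwise form of the error bound in [14, Theorem 7]. If $\hat x$ solves $b\in Tx$ up to a bounded residual $f$, meaning that $b-f\in T\hat x$, then $x:=\hat x+Sf$ is an exact solution, and
$$\|x_j-\hat x_j\|\le c\sum_ie^{-\alpha d(i,j)}\|f_i\|.\tag{9}$$

For linear operators, related results on independence of $p$ are in [1] and [20]. Subexponential growth plays a similar part for elliptic operators in [19]. The next theorem shows that it is necessary here.

**Theorem 4.** *If $\Gamma$ does not have subexponential growth, some scalar linear local process on $\Gamma$ is $1$-regular but not $\infty$-regular.*

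**Proof.** Choose $1<\gamma<\lim N(n)^{1/n}$. We claim that for each $m$ infinitely many vertices $v$ satisfy $|B(v,m)|\ge\gamma^m$. Suppose only $n_0$ do, and consider the walk that jumps from $v$ to a uniform point of $B(v,m)$. It follows any prescribed path of at most $k$ such jumps through distinct vertices with probability at least $N(m)^{-n_0}\gamma^{-mk}$. Every point of $B(a,km)$ ends such a path from $a$. Hence $N(km)\le(k+1)N(m)^{n_0}\gamma^{mk}$ for all $k$, contrary to the choice of $\gamma$.

We can therefore choose disjoint balls $B(a_m,m)$ with at least $\gamma^m$ points each. Let $W$ send the unit vector at each noncentral point of these balls to the unit vector at a neighbor nearer the center. Let it send all other unit vectors to zero. For $1/\gamma<\beta<1$, the operator $I-\beta W$ is invertible on $\ell^1$. But $(I-\beta W)x\equiv1$ forces
$$x_{a_m}=\sum_{i\in B(a_m,m)}\beta^{d(i,a_m)}\ge(\beta\gamma)^m,$$
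so this equation has no bounded solution.

**5. Convolution systems.** In this section we show that, for translation-invariant systems, regularity can be read from the symbol. The kernel need only be summable, as in Wiener's original lemma.

Let $X$ and $Y$ be Euclidean spaces with closed convex cones $C_0\subset X$ and $K\subset Y$. Let $a$ be a summable function from $\mathbf Z^\nu$ to the linear mappings $X\to Y$, and put $\hat a(\theta):=\sum_ka(k)e^{-\mathrm ik\cdot\theta}$. Consider the system
$$y(k)\in(a*x)(k)+K,\qquad x(k)\in C_0\qquad(k\in\mathbf Z^\nu).\tag{10}$$
We write $|y|$ for the function $k\mapsto\|y(k)\|$.

**Theorem 5.** *Let $1\le p\le\infty$. The system (10) has a solution in $\ell^p$ for every $y\in\ell^p$ if and only if both of the following hold:*

(a) *$\hat a(0)C_0+K=Y$.*

(b) *For every $\theta$, the complex span of $\hat a(\theta)C_0\cup K$ is the complexification of $Y$.*

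*In that case there are a solution operator $S$, independent of $p$, and a function $\gamma\in\ell^1$ such that $S0=0$ and $|Sy-Sy'|\le\gamma*|y-y'|$.*

**Proof.** By introducing a slack variable and restricting to the span of the cone, we may assume that $K=\{0\}$ and that $C_0$ has interior. Put $\phi(k):=e^{-\|k\|_1/n}$ and $\omega(m):=\min\{1,\|m\|_1/n\}$. Then
$$|\phi(k+m)-\phi(k)|\le\omega(m)(\phi(k+m)+\phi(k)),\tag{11}$$
and $\|\omega f\|_1\to0$ as $n\to\infty$ for every $f\in\ell^1$.

Suppose (10) is always solvable. By [14], solutions exist with $\|x\|_p\le\tau\|y\|_p$ for a fixed $\tau$. If $p'$ is the conjugate exponent, (11) gives
$$\Big\|\sum_k\phi(k)e^{-\mathrm ik\cdot\theta}\big[y(k)-\hat a(\theta)x(k)\big]\Big\|\le2\tau\|\omega a\|_1\|\phi\|_{p'}\|y\|_p.$$
If (a) fails, take $\theta=0$ and a nonzero real functional $\lambda$ that is nonpositive on $\hat a(0)C_0$. If (b) fails at $\theta$, take a nonzero complex functional with $\lambda\hat a(\theta)=0$. In either case, applying the estimate to $\pm y$ shows that
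$$\Big|\sum_k\phi(k)e^{-\mathrm ik\cdot\theta}\lambda(y(k))\Big|\le o(1)\|\phi\|_{p'}\|y\|_p$$
uniformly for real $y$, and hence for complex $y$. This is impossible, since the functional on the left has norm $\|\lambda\|\,\|\phi\|_{p'}$.

Conversely, assume (a) and (b). Wiener's lemma states that the reciprocal of a nowhere vanishing absolutely convergent Fourier series is again such a series. Applied to $\det(\hat a\hat a^*)$, it shows that $\hat a^*(\hat a\hat a^*)^{-1}$ is the transform of a real summable kernel $g$. Thus $a*g*y=y$.

By (a) we can add an element of $C_0$ to an interior point of $C_0$ to obtain an interior point $x^\circ$ with $\hat a(0)x^\circ=0$. Let $C_0$ contain the closed ball of radius $\delta>0$ about $x^\circ$. The summable function $q:=g*(ax^\circ)$ has sum zero. Hence (11) gives
$$|q*\phi|\le\rho*\phi,\qquad\text{where }\rho:=\omega|q|+\|\omega q\|_1\,1_{\{0\}}.$$
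Fix $n$ so large that $\|\rho\|_1<\delta$. Given $y$, let $v\ge0$ be the solution of $\delta v=|g*y|+\rho*v$ given by the Neumann series. Put $w:=\phi*v$ and
$$Sy:=wx^\circ+g*y-q*w.$$
Since $a*q=ax^\circ$, we have $a*Sy=y$. Since $\phi(0)=1$, we also have
$$|g*y-q*w|\le\phi*|g*y|+\phi*\rho*v=\delta w.$$
Therefore $Sy$ takes its values in $C_0$. Finally, $S$ is built from summable convolutions and one pointwise norm, which gives the estimate with $\gamma$. This completes the proof.

The cones thus matter only at frequency zero; at other frequencies only their spans matter. The division into two conditions resembles Brammer's criterion for controllability with positive inputs [3]. For example, the equation $u_k+u_{k+1}-v_k-v_{k+m}=y_k$ has bounded nonnegative solutions for every bounded $y$ exactly when $m$ is even.

**6. Stability of optimal solutions.** By (9), a local perturbation can be absorbed by an exponentially localized change in a feasible point. In this section we determine how much the optimal point can change.

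Let $\Gamma$ have subexponential growth, and let the $X_j$ be Hilbert spaces. Call a local process of bound $M$ *Lipschitzian* if, for all $z,z'\in C$, each point of $T_iz$ is within $M[z-z']_i$ of some point of $T_iz'$. This holds for the basic example of §1, with a suitable $M$. It also holds whenever all $C_j=X_j$, since then $T_iz'\supset T_iz+t_i(z'-z)$.

Fix $r,M,\tau$. An *admissible problem* is
$$\text{minimize }\sum_jF_j(x_j)\quad\text{subject to }b\in Tx,\ x\in\ell^2,\tag{12}$$
where:

- $T$ is Lipschitzian, of width $r$ and bound $M$, and $\tau_p(T)<\tau$ for some $p$;
- $b\in\ell^2$ and $\|b\|_\infty\le1$;
- $F_j$ is strongly convex with modulus $1$, its gradient is $M$-Lipschitz, and both $F_j$ and $\nabla F_j$ vanish at $0$.

By Theorem 3 the feasible set is nonempty, so (12) has a unique solution. The choice $F_j=\frac12\|\cdot\|^2$ gives the solution of least norm, the analogue of the Moore–Penrose inverse.

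Let $\epsilon:V\to[0,1]$. Two admissible problems with the same spaces, cones $C_j$ and costs are *$\epsilon$-close* if, for every $i$, we have $\|b_i-b_i'\|\le\epsilon_i$ and, for every $z\in C$, each point of either of the sets $T_iz$, $T'_iz$ is within $\epsilon_i[z]_i$ of a point of the other. For $o\in V$ define
$$\operatorname{cap}(o,\epsilon):=\inf\Big\{\mathcal E(\chi)+\sum_i\epsilon_i\chi_i^2\ \Big|\ \chi:V\to[0,1],\ \chi_o=1\Big\},$$
where $\mathcal E(\chi)$ is the sum of $(\chi_i-\chi_j)^2$ over the edges of $\Gamma$.

**Theorem 6.** *Let $\Gamma$ have subexponential growth, and let $o\in V$ and $\epsilon:V\to[0,1]$.*

(a) *The solutions $x,x'$ of any two $\epsilon$-close admissible problems satisfy*
$$\|x_o-x_o'\|\le c\operatorname{cap}(o,\epsilon)^{1/2},$$
*where $c$ depends only on $\Gamma,r,M,\tau$.*

(b) *If $M\ge2D+3$ and $\tau>1$, there are two $\epsilon$-close admissible problems with*
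$$\|x_o-x_o'\|\ge\tfrac14\operatorname{cap}(o,\epsilon)^{1/2}.$$
*They can be taken to be least-norm problems for one finite system of linear inequalities, with two different right-hand sides.*

**Proof.** We write $c$ for constants depending only on $\Gamma,r,M,\tau$, and $\nabla F(x)$ for $(\nabla F_j(x_j))_j$.

We first derive a comparison inequality. Suppose $\tilde b\in T\tilde x$ with $\tilde x,\tilde b\in\ell^2$. Let $\chi:V\to[0,1]$, and put $h:=\tilde x-x$ and $u:=x+\chi^2h\in C$. At the vertex $i$, compare $u$ with the convex combination $x+\chi_i^2h$, whose image under $T_i$ contains $b_i+\chi_i^2(\tilde b_i-b_i)$. The Lipschitz property gives $b-f\in Tu$, where
$$\|f_i\|\le\chi_i^2\|\tilde b_i-b_i\|+M\sum_{j\in B(i,r)}|\chi_i^2-\chi_j^2|\,\|h_j\|.\tag{13}$$
With $S$ as in Theorem 3, the point $u+Sf$ is feasible for (12). Hence $\langle\nabla F(x),\chi^2h+Sf\rangle\ge0$, and so
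$$-\langle\nabla F(x),\chi^2h\rangle\le c\sum_{i,j}e^{-\alpha d(i,j)}\|x_j\|\,\|f_i\|.\tag{14}$$

Next we show that $\|x\|_\infty\le c$. Take $\tilde x=0$, $\tilde b=0$ and $\chi_i=e^{-\beta d(i,a)}$, where $a\in V$ and $0<\beta\le\alpha/2$. For $d(i,j)\le r$ we have $|\chi_i^2-\chi_j^2|\le c\beta\chi_i\chi_j$. Thus (13) gives
$$\|f/\chi\|_2\le\|\chi b\|_2+c\beta\|\chi x\|_2.$$
Since $\chi_i\le e^{\alpha d(i,j)/2}\chi_j$, strong convexity, (14) and Schur's test give
$$\|\chi x\|_2^2\le c\|\chi x\|_2\big(\|\chi b\|_2+\beta\|\chi x\|_2\big),$$
with $c$ independent of $\beta$. Fix $\beta$ small enough to absorb the last term. Then $\|x_a\|\le\|\chi x\|_2\le c\|\chi\|_2$, which is bounded uniformly in $a$. The same argument applies to $x'$.

Now let $\chi$ be any competitor in the definition of the capacity for which the sum is finite, and take $\tilde x=x'$. By closeness and the bound just proved, we can choose $\tilde b\in Tx'$ in $\ell^2$ with $\|\tilde b_i-b_i\|\le c\epsilon_i$. The right side of (14) is at most $c\|f\|_1$. Add to (14) the inequality obtained by exchanging the two problems. Strong convexity yields
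$$\|\chi h\|_2^2\le\langle\nabla F(x')-\nabla F(x),\chi^2h\rangle\le c\sum_i\epsilon_i\chi_i^2+c\sum_{d(i,j)\le r}|\chi_i^2-\chi_j^2|\,\|h_j\|.$$
We have $\|h\|_\infty\le c$ and $|\chi_i^2-\chi_j^2|\le2\chi_j|\chi_i-\chi_j|+|\chi_i-\chi_j|^2$. Joining each pair by a shortest path shows that $\sum_{d(i,j)\le r}|\chi_i-\chi_j|^2\le c\,\mathcal E(\chi)$. Therefore
$$\|\chi h\|_2^2\le c\Big(\sum_i\epsilon_i\chi_i^2+\mathcal E(\chi)+\mathcal E(\chi)^{1/2}\|\chi h\|_2\Big).$$
Absorbing the last term and using $\chi_o=1$, we obtain (a).

To prove (b), compute the capacity in the subgraphs induced by the balls $B(o,n)$. These numbers increase to $\operatorname{cap}(o,\epsilon)$, as one sees by taking a pointwise limit of minimizers. Choose a ball $U$ whose capacity $\eta^2$ satisfies $\eta\ge\frac34\operatorname{cap}(o,\epsilon)^{1/2}$. Note that $\eta^2\le D+1$. Truncation to $[0,1]$ does not increase the functional, so a minimizer $\chi$ on $U$ also minimizes over all real functions with $\chi_o=1$. With $\Lambda$ the Laplacian of $U$, it therefore satisfies
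$$\Lambda\chi+\epsilon\chi=\eta^2\,1_{\{o\}}.\tag{15}$$

Orient the edges of $U$. Introduce an unknown $z_i$ at each $i\in U$, an unknown $w_e$ at the tail of each edge, and one more unknown $s$ at $o$. Put $A(w,s):=\operatorname{div}w+\eta s\,1_{\{o\}}$, so that $AA^*u=\Lambda u+\eta^2u_o1_{\{o\}}$. Consider the inequalities
$$z_i+A(w,s)_i\ge b_i^+,\qquad z_i-A(w,s)_i\ge b_i^-\qquad(i\in U).$$
Give $X_i$ the Euclidean norm and $Y_i=\mathbf R^2$ the maximum norm. This defines a Lipschitzian local process of width $1$ and bound $2D+3$. It has $\tau_p\le1$ for all $p$, since $z_i=\|b_i\|$, $w=0$, $s=0$ is a solution.

Suppose $|u_i|\le2$ for all $i$. Then $z\equiv2$, $(w,s)=A^*u$ is the solution of least norm for $b^\pm=2\pm AA^*u$. Indeed, all constraints are active, and $(2\pm u_i)/2$ are nonnegative Lagrange multipliers. For $u=0$ we obtain $b^\pm=2$ and $s=0$. For $u=2-\chi$ we obtain $b^\pm=2\pm\epsilon\chi$ by (15), and $s=\eta$. After division by $3$ these are $\epsilon$-close admissible problems whose solutions differ at $o$ by at least $\eta/3$. This completes the proof.

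**Corollary.** *Let $\Gamma$ have subexponential growth, and fix $r\ge1$, $M\ge2D+3$ and $\tau>1$. Let $\Omega$ be the supremum of $\|x_o-x_o'\|$ over all $\epsilon$-close pairs of admissible problems.*

(a) *Let $\Gamma=\mathbf Z^\nu$, and let $\epsilon$ be a constant in $(0,1/2]$. Then $\Omega$ is comparable to $\epsilon^{1/4}$ if $\nu=1$, to $|\log\epsilon|^{-1/2}$ if $\nu=2$, and to $1$ if $\nu\ge3$.*

(b) *Let $\epsilon$ be $0$ on $B(o,R)$ and $1$ elsewhere. Then $\Omega\to0$ as $R\to\infty$ if and only if simple random walk on $\Gamma$ is recurrent. On $\mathbf Z^\nu$, for $R\ge2$, $\Omega$ is comparable to $R^{-1/2}$ if $\nu=1$, to $(\log R)^{-1/2}$ if $\nu=2$, and to $1$ if $\nu\ge3$.*

**Proof.** In (a), the reciprocal of the capacity is the diagonal entry of $(\Lambda+\epsilon)^{-1}$, where $\Lambda$ is now the lattice Laplacian. This entry is
$$(2\pi)^{-\nu}\int_{[-\pi,\pi]^\nu}\Big(\epsilon+2\sum_k(1-\cos\theta_k)\Big)^{-1}d\theta,$$
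which is comparable to $\epsilon^{-1/2}$, $|\log\epsilon|$ and $1$ in the three cases.

In (b), setting $\chi$ equal to zero outside the ball gives a function of energy at most $2\mathcal E(\chi)+2D\sum_i\epsilon_i\chi_i^2$. Hence the capacity is comparable to the effective conductance between $o$ and the complement of $B(o,R)$. That conductance tends to zero exactly in the recurrent case. On $\mathbf Z^\nu$ it has order $1/R$, $1/\log R$ and $1$, respectively [10, Chapter 2]. Theorem 6 now gives both assertions.

When $\Gamma$ is a single vertex, Theorem 6 reduces to the familiar square-root estimate for minimizers under a constraint qualification (see [2]). The cutoff argument in its proof is modeled on Caccioppoli's inequality. Rebeschini and Tatikonda [13] related sensitivity to Green's functions of random walks in network flow problems with equality constraints. The exponential estimates of [6] and [17] rest on uniform independence of the equations or active constraints. The examples in Theorem 6(b) lack this uniformity, although the norms of their inverse processes never exceed $1$. For these same examples the solver (8) is Lipschitz in the supremum norm, with a constant independent of their size, so the loss of stability is caused by requiring optimality.
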